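# On the Identifiability of Partially Observed Linear Causal Models: Exact Thresholds on Locally Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When only some variables of a linear Gaussian causal model are measured, one would like to know exactly when their covariance determines the rest. We allow latent variables anywhere in the graph and in any number, and we assume no pure children. We give necessary and sufficient conditions for graphs whose cycles are long compared with the distance from each latent variable to its nearest observed descendant. Given the graph, all parameters are generically identifiable up to sign if and only if every latent variable has at least two children and three neighbors. Without the graph, every latent DAG model of minimal dimension that fits the covariance contains the true latent variables if and only if each of them has at least three children and four neighbors. The number of latent variables and the Markov equivalence class are then identified as well. For arbitrary DAGs, we obtain the latter conclusion from a sufficient condition that is testable in randomized polynomial time. It covers sparse random DAGs with any fixed proportion of latent variables, and also models that imply no rank constraint at all.

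## 1 Introduction and Related Work

A linear causal model answers interventional queries once its graph and coefficients are known. With latent variables, the observed distribution may determine neither. The Gaussian case is the most demanding, since only a covariance matrix is available.

One line of work recovers the graph. Tetrad and rank constraints identify latent variables that have enough pure children [18, 14, 9]. Expansion conditions replace purity in layered models with few latent variables [2]. Score-based search identifies the equality constraints of the true model, and identifies its graph when the candidates obey the same structural assumptions as the truth [17].

Another line takes the graph as given. Dong et al. [10] ask when all coefficients are identifiable, including those of edges at latent variables. They give sufficient conditions based on pure children and leave an exact condition open. Further sufficient conditions treat sparse factor models [20] and effects between observed variables [19]. Appendix B discusses other work and the origin of our tools.

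In this paper, we settle both questions on a class that contains graphs with every local pattern of causes and effects. Our contributions are as follows.

- On locally tree-like graphs, two children and three neighbors per latent variable are necessary and sufficient for parameter identifiability (Theorem 2).
- On the same class, three children and four neighbors are necessary and sufficient for identifiability of the whole model (Theorem 3). Competing graphs are subject to no structural assumption.
- For arbitrary DAGs, we reduce identifiability of the whole model to a sufficient condition on matrix ranks (Theorem 4), and we give a graphical version of it (Theorem 5). A penalized likelihood search over unrestricted latent DAGs is then consistent.

## 2 Preliminaries

### 2.1 Problem Setting

**Definition 1 (Partially Observed Linear Causal Model [10]).** Let $G=(V,E)$ be a DAG, where $V=L\cup X$ consists of $m$ latent and $n$ observed variables. The variables satisfy
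$$V_v=\sum_{p\in \mathrm{Pa}(v)}f_{pv}V_p+\epsilon_v ,$$
with independent centered Gaussian noises of variances $\omega_v>0$. The parameter is $\theta=(f,\omega)$.

We assume that every latent variable of the true graph has an observed descendant. Let $\Sigma$ be the covariance of all variables, $K=\Sigma^{-1}$, and $\Sigma_X=\phi(\theta)$ the observed block. Let $\mathcal Y(G)$ be the real Zariski closure of the image of $\phi$. It is irreducible, and its dimension $\dim G$ is the number of degrees of freedom of the model. Rescaling a latent variable leaves $\Sigma_X$ unchanged, so $\dim G\le |E|+n$.

The *neighbors* of a vertex are its parents and children, and its *family* is $\mathrm{Fa}(v)=\{v\}\cup\mathrm{Pa}(v)$. The *moral graph* $H$ joins any two members of a family. The Markov blanket $\mathrm{MB}(v)$ is the set of vertices adjacent to $v$ in $H$, and $\mathrm{MB}[v]=\mathrm{MB}(v)\cup\{v\}$. Two vertices are *strangers* if they are distinct and nonadjacent in $H$. Cliques are taken in $H$, and cycles in the skeleton of $G$. Objects of a competing model carry a prime.

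### 2.2 Framework Comparison

Rank-based methods find a latent variable as a bottleneck between two groups of observed variables. If latent variables are numerous and well connected, no such bottleneck need exist (Corollary 1).

We use the tangent space of $\mathcal Y(G)$ instead. A competing model of no larger dimension that fits a generic $\Sigma_X$ has the same variety. Changing one of its structural equations therefore gives a tangent matrix of rank at most two. Working upward from the sinks of the competitor, we show that each such matrix comes from a small part of the true graph. In this way a local computation excludes distant solutions too.

## 3 Identifiability Theory

### 3.1 Definition of Identifiability and Indeterminacy

**Definition 2 (Parameter Identifiability).** $G$ is *parameter-identifiable* if, for almost all $\theta$, every $\theta'$ with $\phi(\theta')=\phi(\theta)$ arises from $\theta$ by rescaling latent variables.

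With unit latent noise variances, this is identifiability up to group sign in the sense of [10]. If the graph is unknown, some parsimony is needed, because a complete DAG fits every covariance. We measure parsimony by dimension, as BIC does.

**Definition 3 (Model Identifiability).** $G$ is *model-identifiable* if the following holds for almost all $\theta$. Let $(G',\theta')$ be any model on the same observed variables, with any number of latent variables, such that $\Sigma'_X=\Sigma_X$ and $\dim G'\le\dim G$. Then there is an injection $\iota:L\to L'$ such that $(X,\iota(L))$ has the same joint distribution as $(X,L)$, after rescaling latent variables.

An injection is the most one can ask for, since a competitor can always add a superfluous latent variable.

**Theorem 1 (General Necessary Conditions).** *Let $G$ be any DAG.*

*(i) If $G$ is parameter-identifiable, every latent variable has at least two children and at least three neighbors.*

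*(ii) If $G$ is model-identifiable, every latent variable has at least three children and at least four neighbors.*

Part (i) is classical. In part (ii), a latent variable below the threshold cannot be separated from a second confounder of its children.

### 3.2 Exact Graphical Conditions

**Definition 4 (Locally Tree-Like Graph).** The *depth* $r$ of $G$ is the least number such that every latent variable has a directed path of length at most $r$ to an observed variable. $G$ is *locally tree-like* if it has no cycle of length at most $30(r+2)$.

**Example 1 (Locally Tree-Like Graphs).** Every polytree qualifies. Moreover, every DAG has finite covering graphs of arbitrarily large girth, and these have the same degrees, depth and ratio $m/n$. Definition 4 thus puts no bound on $m/n$, on the number of parents, or on the length of causal chains.

**Theorem 2 (Exact Condition for Parameter Identifiability).** *A locally tree-like DAG is parameter-identifiable if and only if every latent variable has at least two children and at least three neighbors.*

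**Theorem 3 (Exact Condition for Model Identifiability).** *A locally tree-like DAG is model-identifiable if and only if every latent variable has at least three children and at least four neighbors. In that case all conclusions of Theorem 4 below hold.*

**Remark 1 (Implication of Theorems 2 and 3).** The counts in Theorem 2 are those of [10, Theorem 5], but the children may have any number of other parents. Both theorems hold for almost all parameters, however strong the dependence. Some restriction on cycles is unavoidable. For example, a latent root with children $X_1,X_2,X_3$ and an extra edge $X_1\to X_3$ has seven parameters for six covariances.

**Corollary 1 (Identifiability without Rank Constraints).** *There are locally tree-like, model-identifiable DAGs with $m/n\to\infty$ for which every minor of $\Sigma_X$ is generically nonzero.*

Tests of conditional independence or of ranks of covariance submatrices cannot distinguish these models from a complete DAG.

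### 3.3 Identifiability in General Graphs

For vectors, write $a\circ b=ab^T+ba^T$. For subspaces, $U\circ U'$ is the span of such products. Let $\mathbb R^A$ be the vectors supported on $A$, and let $C=\Sigma_{X,V}$. Define

- $\pi(M)=CMC^T$, which is minus the derivative of $K\mapsto\Sigma_X$;
- $\mathcal S$, the symmetric matrices that vanish on all pairs of strangers;
- $\mathcal D=\{DK+KD: D\text{ diagonal and supported on }L\}$, the infinitesimal rescalings;
- $\mathcal N_I=\operatorname{span}\{Ke_h:h\in I\cap L\}$, and $\mathcal N=\mathcal N_V=\ker C$.

For $Q,I\subseteq V$ and $B=\bigcup_{u\in I}\mathrm{MB}[u]$, consider the identities
$$\ker\pi\cap(\mathcal S+\mathbb R^Q\circ\mathbb R^V)=\mathcal D+\mathbb R^Q\circ\mathcal N,\tag{$\mathrm A_Q$}$$
$$\ker\pi\cap(\mathcal S+\mathbb R^B\circ\mathbb R^B)=\mathcal D+\mathbb R^B\circ\mathcal N_I.\tag{$\mathrm B_I$}$$
The right side is always contained in the left. Equality says that joining $Q$ to all variables, or making $B$ complete, creates only the evident local indeterminacy.

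**Condition 1 (Four Witnesses).** Each latent $u$ has four *witnesses* in $\mathrm{MB}(u)$ such that every vertex of $\mathrm{MB}(u)$ is a stranger to at least three of them.

**Condition 2 (Redundant Local Identifiability).** For generic $\theta$, the identities $(\mathrm A_{\mathrm{Fa}(v)})$ and $(\mathrm B_{\{v\}})$ hold for all $v\in V$.

**Theorem 4 (Sufficient Condition for Arbitrary DAGs).** *If $G$ satisfies Conditions 1 and 2, it is model-identifiable and parameter-identifiable. For almost all $\theta$, every competitor in Definition 3 has at least $m$ latent variables. If it has exactly $m$, it is Markov equivalent to $G$ after relabeling them. Both conditions can be tested in randomized polynomial time.*

The next definition gives a graphical certificate that tolerates short cycles.

**Definition 5 (Probes).** Fix an integer $\rho\ge1$. A *local bridge* is an edge on no cycle of length at most $30\rho$. A *probe* of a latent $u$ is a collider-free path of at most $\rho$ local bridges from $u$ to an observed variable. We say that $u$ *has $q$ probes* if it has $q$ probes with distinct first edges, at most one of which points into $u$.

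**Theorem 5 (Graphical Sufficient Condition).** *If, for some $\rho$, every latent variable has four probes, then Conditions 1 and 2 hold.*

**Example 2 (Example for Theorem 5).** Four pure, childless, observed children give four probes with $\rho=1$, whatever the rest of the graph is. These children may acquire other parents and children, provided the four edges stay off short cycles.

**Corollary 2 (Sparse Random DAGs).** *Fix $0<\delta<1$. On vertices $1,\dots,N$, include each edge $i\to j$ with $i<j$ independently with probability $\kappa/N$, where $\kappa/\log N\to\infty$ and $\kappa=N^{o(1)}$. Observe only the last $\lceil\delta N\rceil$ vertices. With probability tending to one, the conclusions of Theorem 4 hold.*

## 4 Estimation Method

Given $N$ independent samples, let $\ell(G')$ be the supremum of the Gaussian log-likelihood over the parameters of $G'$. Fix a bound $\bar m\ge m$. Let $\hat G$ minimize
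$$-2\ell(G')+\dim G'\cdot\log N+m'\log\log N$$
over all DAGs with $m'\le\bar m$ latent variables. The dimension can be computed as a Jacobian rank at a random point.

**Proposition 1 (Consistency of Unrestricted Search).** *Assume Conditions 1 and 2. For almost all $\theta$, with probability tending to one, $\hat G$ is Markov equivalent to $G$ up to relabeling of latent variables. The fitted covariance of all variables converges in probability to $\Sigma$, up to relabeling and rescaling of latent variables.*

## 5 Conclusion

On locally tree-like graphs, counting children and neighbors decides both parameter identifiability and model identifiability. Neither requires pure children, rank constraints or a small latent part.

## A Proofs

### A.1 Common Facts

Put $k_v=(e_v-\sum_pf_{pv}e_p)/\omega_v$, $b_v=Ck_v$ and $c_v=Ce_v$. Let $\bar e_v$ be the restriction of $e_v$ to $X$, which is zero for latent $v$. From $K=\sum_v\omega_vk_vk_v^T$ and $CKe_v=\bar e_v$ we get
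$$Ke_v=k_v-\sum_{w\in\mathrm{Ch}(v)}f_{vw}k_w,\qquad b_v=\bar e_v+\sum_{w\in\mathrm{Ch}(v)}f_{vw}b_w,\qquad\Sigma_X=\sum_v\omega_vb_vb_v^T.\tag{1}$$
Thus $b_v$ lists the total effects of $v$ on $X$. Write $n_h=Ke_h$ for latent $h$.

**Genericity.** In $(\mathrm A_Q)$ and $(\mathrm B_I)$, the dimension of the left side is a corank and that of the right side is a rank, of matrices rational in $\theta$. Equality therefore holds on a Zariski open set. If it holds at one $\theta$, even one with zero coefficients, it holds generically.

The matrices have polynomial size and degree. By the Schwartz–Zippel lemma, evaluation at a random integer point tests Condition 2 in polynomial time. Condition 1 is tested by enumerating quadruples.

**Tangent space.** The derivative of $\theta\mapsto K$ is injective, since regression recovers $\theta$ from $K$. Its image $\mathcal S_G=\sum_vk_v\circ\mathbb R^{\mathrm{Fa}(v)}$ satisfies $\mathcal D\subseteq\mathcal S_G\subseteq\mathcal S$. For observed $x$, the identity $(\mathrm B_{\{x\}})$ gives
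$$\ker\pi\cap\mathcal S=\mathcal D.\tag{2}$$
Then $\ker d\phi$ consists of the infinitesimal rescalings, and $\dim G=|E|+n$.

Call $\theta$ *regular* if the following hold:

- the kernel identities in use are valid at $\theta$;
- the distribution is faithful to $G$, so that all edge coefficients, and all entries of $K$ on edges of $H$, are nonzero;
- $\Sigma_X$ is a nonsingular point of $\mathcal Y=\mathcal Y(G)$.

When the identities hold generically, regular parameters form an open set of full measure. Near a regular $\Sigma_X$, the set $\mathcal Y$ is an analytic manifold [5] with tangent space $T=\pi(\mathcal S_G)$, and $\phi$ has an analytic local right inverse through $\theta$.

**Lemma 1 (Flat Directions).** *In any model, the space $W_w=\operatorname{span}\{c_u:u\in\mathrm{Fa}(w)\}$ contains $b_w$, and $\Sigma_X+b_w\circ W_w\subseteq\mathcal Y(G)$.*

*Proof.* By the definition of $k_w$, the space $W_w$ is spanned by $b_w$ and the $c_p$ with $p\in\mathrm{Pa}(w)$. Adding $\alpha_p$ to $f_{pw}$ and $\tau$ to $\omega_w$ changes $\Sigma_X$ by
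$$b_w\circ\sum_p\alpha_pc_p+\Big(\tau+\operatorname{Var}\sum_p\alpha_pV_p\Big)b_wb_w^T.$$
These changes cover a neighborhood of zero in $b_w\circ W_w$, and $\mathcal Y(G)$ is Zariski closed. ∎

### A.2 Proof of Theorem 1

(i) If a latent $u$ has one child $w$, decrease $\omega_u$ by $t$ and increase $\omega_w$ by $tf_{uw}^2$. If $u$ is a root with two children, multiply its coefficients by $s$ and $1/s$, with $s$ near one, and adjust the children's noise variances. By (1), these changes preserve $\Sigma_X$. Generically they are not rescalings. Indeed, they fix the joint law of all variables other than $u$ but change $\omega_uf_{uw}^2$.

(ii) Suppose that a latent $u$ has at most two children, or is a root with three. Let $U=\operatorname{span}\{b_w:w\in\mathrm{Ch}(u)\}$. We claim that $\Sigma_X+U\circ U\subseteq\mathcal Y$.

In the first case, $b_ub_u^T$ and the $b_wb_w^T$ generically span $U\circ U$, so it suffices to vary the noise variances. In the second case, the matrix $\omega_u(f_{uw}f_{uw'})_{w,w'}+\operatorname{diag}(\omega_w)$ covers an open set of symmetric $3\times3$ matrices, while every $b_v$ with $v\ne u$ stays fixed. The claim follows from (1) and Zariski closure.

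Let $G'$ have an extra latent root $\eta$ with the same children as $u$. By the claim, $\dim G'=\dim G$. Give $\eta$ variance $t\in(0,\omega_u)$ and the same coefficients as $u$, and replace $\omega_u$ by $\omega_u-t$. The joint law of the variables other than $u$ and $\eta$ is unchanged.

The matrix $\Gamma_h=c_hc_h^T/\Sigma_{hh}$ is invariant under rescaling. An injection as in Definition 3 would thus force $\Gamma_u$ to equal one of
$$\Gamma'_\eta=t\,b_ub_u^T,\qquad\Gamma'_u=\frac{(c_u-tb_u)(c_u-tb_u)^T}{\Sigma_{uu}-t}.$$
Generically $b_u\neq0$, so this happens for only finitely many $t$. ∎

### A.3 Proof of Theorem 5

A closed skeleton walk of length at most $30\rho$ uses each local bridge an even number of times, because the edges used an odd number of times decompose into cycles. In particular, a probe of $u$ meets any path of length at most $10\rho$ that leaves $u$ by another edge only at $u$.

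**Lemma 2 (Local Cuts).** *Suppose that a skeleton path of length at most $10\rho$ from $a$ to $b$ contains the local bridge $t\to t'$. Then every walk in $H$ of length at most $10\rho$ from $a$ to $b$ visits $t$.*

*Proof.* Replace each step that is not a skeleton edge by two edges into a common child. By the parity statement, the resulting walk uses $t\to t'$. Its tail $t$ is then a vertex of the original walk. ∎

Fix the probes of each latent variable as in Definition 5. Any two probes of $u$ form a collider-free path, so every interior vertex of that path is the tail of one of its edges. Hence:

$(\ast)$ *A walk in $H$ of length at most $10\rho$ between two different probes of $u$ visits $u$.*

**Lemma 3 (Kernel Identities).** *If every latent variable has three probes, then $(\mathrm B_I)$ holds generically whenever $I$ consists of a vertex and any subset of its children. If every latent variable has four probes, then $(\mathrm A_Q)$ holds generically for every clique $Q$.*

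*Proof.* Give local bridges coefficient $\varepsilon$, other edges coefficient zero, and noises variance one. It suffices to prove the identities for small $\varepsilon>0$.

Distances $d$ and geodesics refer to $H$. By the trek rule [21],
$$\Sigma_{ab}=\big(\tau(a,b)+O(\varepsilon)\big)\,\varepsilon^{d(a,b)},$$
where $\tau(a,b)$ counts the geodesics from $a$ to $b$ that are collider-free paths of local bridges.

**Step 1: normalization.** Take $M$ in the left side of the identity.

In case B, put $Z=I\cap L$. The rows of $M$ in $Z$ are supported on $B$, and $K_{ZZ}$ is invertible. Subtracting an element of $\mathbb R^B\circ\mathcal N_I$ therefore makes these rows zero. The matrix $\tilde K=K-K_{VZ}K_{ZZ}^{-1}K_{ZV}$ has zero rows in $Z$ and a positive diagonal elsewhere. For diagonal $D$ supported on $L$, the matrix $D\tilde K+\tilde KD$ lies in the right side of $(\mathrm B_I)$. Subtracting one such matrix makes the latent diagonal of $M$ zero. We still have $R:=\pi(M)=0$.

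In case A, put $Z=Q$. Subtract an element of $\mathcal D$ to make the latent diagonal zero. Then subtract an element $M_1\in\mathbb R^Q\circ\mathbb R^V$ to make the rows in $Z$ zero. Now $M\in\mathcal S$, and $R:=\pi(M)$ satisfies
$$\xi^TR\,\xi'=0\quad\text{whenever }\xi,\xi'\perp c_s\text{ for all }s\in Q.\tag{3}$$

We show that $M=0$ for all small $\varepsilon$. Otherwise, after scaling and passing to a sequence $\varepsilon\to0$, the numbers $M_{ab}/\varepsilon^{d(a,b)}$ converge to limits $\mu_{ab}$ that are not all zero. Then $R_{xy}/\varepsilon^{d(x,y)}$ converges to
$$\bar R(x,y)=\sum_{d(x,a)+d(a,b)+d(b,y)=d(x,y)}\tau(x,a)\,\mu_{ab}\,\tau(b,y).\tag{4}$$

**Step 2: test pairs.** Call two distinct vertices outside $Z$ an *active pair* if they are adjacent in $H$ or, in case B, both lie in $B$. Off the diagonal, $\mu$ is supported on active pairs. An active pair is joined in $H$ by an edge, or by a walk of length at most four whose interior lies in $I$.

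In case A, discard the probes of each latent $u\notin Q$ that meet $Q$. By $(\ast)$, at most one is discarded. In both cases, each latent $u\notin Z$ retains three probes, and two of them are directed paths out of $u$.

We use three kinds of test pairs $(x,y)$.

- **(T0)** $x=y\in X\setminus Z$.
- **(T1)** $x,y$ are the ends of two retained probes $P,P'$ of a latent $u\notin Z$.
- **(T2)** For an active pair $u,u'$, take a skeleton path $\gamma$ of length at most eight between them. Choose retained directed probes $P,P'$ out of $u,u'$ that do not start along $\gamma$. For an observed vertex, use the path of length zero. Let $x,y$ be the ends of $P,P'$.

In (T1) and (T2), the pieces form a skeleton path of length at most $10\rho$, and $d(x,y)\le2\rho+4$. By Lemma 2, every geodesic from $x$ to $y$ visits all vertices of $P$ and $P'$. Since a geodesic has no chords, it begins with $P$ and ends with $P'$.

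No active pair lies on opposite sides of $u$ on such a geodesic. Otherwise $u$ would be latent and outside $Z$, and hence outside $I$ in case B. Using the edge or walk that joins the pair would give a walk from $x$ to $y$ of length at most $10\rho$ that avoids $u$. This contradicts Lemma 2. The same applies to $u'$.

**Step 3: if $\bar R$ vanishes on all test pairs, then $\mu=0$.** The tests (T0) give $\mu_{xx}=0$, so the whole diagonal vanishes.

Let $\mu(P)$ be the sum of $\mu_{ab}$ over unordered pairs on $P$. For (T1), equation (4) reads $\bar R=\mu(P)+\mu(P')$. As there are at least three retained probes, $\mu(P)=0$ for each of them.

For (T2), use induction on $d(u,u')$. Pairs at smaller distance contribute nothing, so
$$\bar R(x,y)=\tau(u,y)\,\mu(P)+\mu_{uu'}+\tau(x,u')\,\mu(P')=\mu_{uu'}.$$
Thus $\mu=0$, a contradiction. This settles case B, where $R=0$.

**Step 4: $\bar R$ vanishes on test pairs in case A.** Here the geodesic from $x$ to $y$ is unique, avoids $Q$, and has length $\delta\le2\rho+1$. Consequently
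$$d(x,s)+d(s,t)+d(t,y)>\delta\qquad(s,t\in Q).\tag{5}$$

For a latent $s\in Q$, call a probe *close* to a set if its end reaches that set by a walk in $H$ of length at most $3\rho$ that avoids $s$. By $(\ast)$, at most one probe is close to $Q\setminus\{s\}$. Likewise at most one is close to $\{x,y\}$, since $6\rho+\delta\le10\rho$. Choose two other probes, with ends $z_s,z'_s$ and lengths $\rho_s,\rho'_s$. For observed $s\in Q$, put $z_s=z'_s=s$ and $\rho_s=\rho'_s=0$.

For $s,t\in Q$ we then have
$$d(z_s,t)=\rho_s+d(s,t),\qquad d(z_s,y)\ge\min\{\rho_s+d(s,y),\,3\rho+1\},$$
and likewise for $z'_s$ and $x$. We also have
$$d(z_s,z'_t)\ge\rho_s+d(s,t)+\rho'_t.$$
For $s=t$, this follows from $(\ast)$. For $s\ne t$, a shorter path would avoid $s$. Continuing it along the probe of $t$, which also avoids $s$, would make the probe of $s$ close to $t$.

The matrix $(\varepsilon^{-\rho_s}\Sigma_{z_st})_{s,t\in Q}$ is $\mathrm{Id}+O(\varepsilon)$. So the $c_s$ are independent, and there is a vector
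$$\xi=\bar e_x-\sum_{s\in Q}\alpha_s\varepsilon^{-\rho_s}\bar e_{z_s}$$
orthogonal to all of them. Since $d(x,t)+1\ge d(x,s)$, we have $\alpha_s=O(\varepsilon^{d(x,s)})$. Define $\xi'$ in the same way from $y$ and the $z'_s$.

Expand (3), using $R_{ab}=O(\varepsilon^{d(a,b)})$. The distance bounds and (5) show that every term other than $R_{xy}$ is $O(\varepsilon^{\delta+1})$. Hence $\bar R(x,y)=0$, and Step 3 gives $M=0$.

Finally, write $M_1=\sum_{s\in Q}e_s\circ y_s$. Then $\sum_sc_s\circ Cy_s=0$. Independence gives $Cy_s=\sum_t\beta_{st}c_t$ with $\beta$ antisymmetric. Replacing $y_s$ by $y_s-\sum_t\beta_{st}e_t$ leaves $M_1$ unchanged and puts $y_s$ in $\mathcal N$. ∎

*Proof of Theorem 5.* Lemma 3 gives Condition 2. By $(\ast)$, the second vertices of the four probes are witnesses for Condition 1. ∎

### A.4 Proof of Theorem 2

Necessity is Theorem 1(i). For sufficiency, put $\rho=r+2$, so that every edge is a local bridge.

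Each neighbor of a latent $u$ starts a probe. From a child, follow a shortest directed path to $X$. From a parent, stop if it is observed, and otherwise descend through another of its children. So every latent variable has three probes, and Lemma 3 gives the identities $(\mathrm B_I)$.

Let $\theta$ be regular. Deleting an edge lowers the dimension, so we may assume that no proper subgraph fits $\Sigma_X$. Let $\phi(\theta')=\phi(\theta)$. All coefficients of $\theta'$ are nonzero, and Lemma 1 gives $b'_vb_v'^T\in T$ for all $v$.

Call $v$ *matched* if $f'=f$ on all edges that leave $v$ or a descendant of $v$. Then $b'_v=b_v$. Rescaling an unmatched latent variable of $\theta'$ does not affect matched vertices.

**Step 1: matching the children of a vertex.** Process the vertices $p$ in reverse topological order. We show that all children of $p$ can be matched, apart from an exception in which $p$ is a root. In particular, the grandchildren of $p$ are matched when we reach $p$.

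Let $I=\{p\}\cup\mathrm{Ch}(p)$. For $p\to t\to w$, put $\gamma_w=f'_{pt}f'_{tw}$. Put $\alpha_t=f'_{pt}$ for each observed child $t$, and $\alpha_p=1$ if $p$ is observed. By (1), $b'_p=Ck$ with
$$k=\sum_{t\in I\cap X}\alpha_tKe_t+\sum_w\gamma_wk_w\in\mathbb R^B.$$
Since $\pi(kk^T)\in T$, the identity $(\mathrm B_I)$ gives
$$kk^T=M+\sum_{h\in I\cap L}n_h\circ\eta_h,\qquad M\in\mathcal S.\tag{6}$$

Suppose that a child $u$ cannot be matched. If $u$ is latent, this means that $(f'_{uw})_w$ is not proportional to $(f_{uw})_w$. If $u$ is observed, it means that these vectors differ.

There are no short cycles, so the entry of $k$ at $w\in\mathrm{Ch}(u)$ is $\gamma_w/\omega_w$ in the first case and $(\gamma_w-\alpha_uf_{uw})/\omega_w$ in the second. The entry of $n_u$ is $-f_{uw}/\omega_w$, and the other $n_h$ in (6) vanish there. In either case, some $\xi\in\mathbb R^{\mathrm{Ch}(u)}$ is orthogonal to $\mathcal N_I$ but not to $k$.

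Multiply (6) by $\xi$. We obtain numbers $\alpha_h$, for $h\in I\cap L$, such that
$$k+\sum_h\alpha_hn_h=\alpha_pk_p+\sum_{p\to t}(\alpha_t-\alpha_pf_{pt})k_t+\sum_{p\to t\to w}(\gamma_w-\alpha_tf_{tw})k_w$$
is a multiple of $M\xi$. This vector vanishes outside $\bigcup_{w\in\mathrm{Ch}(u)}\mathrm{MB}[w]$. We read off its entries in turn.

- At the children $w$ of a child $t\neq u$, we get $\gamma_w=\alpha_tf_{tw}$. So $t$ can be matched, and afterwards $f'_{pt}=\alpha_t\ne0$.
- At a child $t\neq u$, we get $\alpha_t=\alpha_pf_{pt}$. Hence $\alpha_p\ne0$, since a latent $p$ has such a child.
- At $p$, we get that the coefficient of $k_u$ is nonzero.
- The entry at a parent of $p$, or at another parent of $u$, would now be nonzero. So no such parent exists.

Thus $p$ is a root and is the only parent of $u$. All other children of $p$ are matched. After rescaling $p$ if it is latent, $f'_{pt}=f_{pt}$ for all $t\ne u$.

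**Step 2: removing the exceptions.** Reverse each exceptional edge $p\to u$ in both models. This only reparametrizes the law of $(V_p,V_u)$, so $K$, $K'$ and $H$ are unchanged. The vertex $p$ becomes matched, and $u$ becomes a root.

Now every non-root is matched. All coefficients are still nonzero, every latent variable has a child, and every latent root has at least three children.

**Step 3: the roots.** For a root $p$, abbreviate $f_w=f_{pw}$. Apply $(\mathrm B_{\{p\}})$ as in (6) to the vector $\sum_wf'_wk_w$, with $Ke_p$ added if $p$ is observed. Distinct children $w,w'$ are strangers, so we can read off the $(w,w')$ entry.

If $p$ is observed, it gives $(f'_w-f_w)(f'_{w'}-f_{w'})=0$. Put $\delta_{pw}=\omega'_p(f'_w-f_w)$ and $\tau_p=\omega'_p-\omega_p$.

If $p$ is latent, it gives $f'_wf'_{w'}=f_w\zeta_{w'}+f_{w'}\zeta_w$ for some $\zeta$. Put $\delta_{pw}=\omega'_p\zeta_w-\omega_pf_w/2$ and $\tau_p=0$. Then
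$$\omega'_pf'_wf'_{w'}-\omega_pf_wf_{w'}=f_w\delta_{pw'}+f_{w'}\delta_{pw}.\tag{7}$$

In both cases,
$$\omega'_pb'_pb_p'^T-\omega_pb_pb_p^T\equiv\tau_pb_pb_p^T+\sum_w\delta_{pw}\,b_p\circ b_w$$
modulo the matrices $b_wb_w^T$ of the children. Here $b_vb_v^T=\partial\phi/\partial\omega_v$ and $\omega_p\,b_p\circ b_w=\partial\phi/\partial f_{pw}$.

By (1), the equation $\Sigma'_X-\Sigma_X=0$ therefore exhibits an element of $\ker d\phi$. It changes no edge leaving a non-root and no variance of a latent root. By (2), it has the form
$$\dot f_{vw}=(D_w-D_v)f_{vw},\qquad\dot\omega_v=2D_v\omega_v,$$
with $D=0$ on $X$. So $D=0$ on latent roots, and on non-roots by reverse induction. Hence all $\delta_{pw}$ and $\tau_p$ vanish.

The parameters of observed roots now agree. For a latent root, (7) and the presence of three children give $\sqrt{\omega'_p}\,f'_w=\pm\sqrt{\omega_p}\,f_w$ with a common sign. The remaining coordinates of the kernel element are then $\omega'_v-\omega_v$ for non-roots $v$, and they vanish too.

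So $\Sigma'=\Sigma$ after rescaling latent variables. Regression in the original graph gives $\theta'=\theta$. ∎

### A.5 Proofs of Theorems 4 and 3

Assume Conditions 1 and 2, and let $\theta$ be regular. Call a vector in $\mathbb R^V$ *local* if its support is a clique. A clique contains at most one witness of any latent variable.

**Lemma 4 (Lifting to Local Vectors).**

1. *If $z,z'$ are local and $Cz=Cz'$, then $z=z'$.*
2. *If $w\in C\,\mathbb R^{\mathrm{MB}[a]}$ and $ww^T\in\pi(\mathcal S)$, then $w=Cz$ for a local $z$.*
3. *If $k\ne0$ is local and $\pi(kk^T)\in T$, then $k$ is supported on a family.*
4. *If $k\ne0$ is supported on a family and $Ck\circ w\in\pi(\mathcal S)$, then $w=Cy$ for some $y$ with $k\circ y\in\mathcal S$.*
5. *If $k\neq0$ is supported on a family and a subspace $W$ satisfies $\Sigma_X+Ck\circ W\subseteq\mathcal Y$, then $W\subseteq C\,\mathbb R^Q$ for a clique $Q$.*

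*Proof.* For latent $a$ and $i\in\mathrm{MB}(a)$, write $\bar y_i=y_i/K_{ia}$.

(1) By (2), $zz^T-z'z'^T=DK+KD$. Suppose that $D_h\ne0$. For each witness $i$ of $h$, one of the entries $(D_h+D_i)K_{hi}$ and $2D_iK_{ii}$ is nonzero. Two cliques would then contain four witnesses, which is impossible. So $D=0$ and $z=\pm z'$. The case $z'=0$ shows that $Cz=0$ implies $z=0$, and this settles the sign.

(2) Write $w=Cy$ with $y\in\mathbb R^{\mathrm{MB}[a]}$. If $a$ is observed, $(\mathrm B_{\{a\}})$ gives $yy^T\in\mathcal S$, and we are done. Otherwise it gives $yy^T+n_a\circ\eta\in\mathcal S$, so
$$\bar y_i\bar y_j+\bar\eta_i+\bar\eta_j=0\quad\text{for strangers }i,j\in\mathrm{MB}(a).$$
For every ordering $1,2,3,4$ of the witnesses, this yields $(\bar y_1-\bar y_2)(\bar y_3-\bar y_4)=0$. So three witnesses share one value. Subtract a multiple of $n_a$ from $y$ to make that value zero, and take the corresponding new $\eta$.

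The three equations among these witnesses give $\bar\eta=0$ on them. Each $j\in\mathrm{MB}(a)$ is a stranger to one of them, so $\bar\eta_j=0$. Therefore $y_iy_j=0$ for all strangers.

(3) By (2), $kk^T=\sum_vk_v\circ y_v$ with $y_v\in\mathbb R^{\mathrm{Fa}(v)}$. Let $t$ be the last vertex in topological order with $y_t\ne0$. Row $t$ of the sum comes only from $k_t\circ y_t$. It is nonzero and supported on $\mathrm{Fa}(t)$, and it is a multiple of $k$.

(4) Let $Q$ be the family, fix $a\in\operatorname{supp}k$, and write $w=Cy$. By $(\mathrm A_Q)$,
$$k\circ y+\sum_{q\in Q}e_q\circ\nu_q\in\mathcal S\quad\text{with }\nu_q\in\mathcal N.$$
Row $a$ shows that, after adding a multiple of $\nu_a$, we may assume $y\in\mathbb R^{\mathrm{MB}[a]}$. If $\operatorname{supp}k=\{a\}$, we are done. If $a$ is observed, $(\mathrm B_{\{a\}})$ finishes the proof. Otherwise it gives $\eta$ with
$$\bar k_i\bar y_j+\bar y_i\bar k_j+\bar\eta_i+\bar\eta_j=0\quad\text{for strangers }i,j\in\mathrm{MB}(a).$$

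Three witnesses lie outside $\operatorname{supp}k$. As before, $\bar\eta$ vanishes on them, and then on all of $\mathrm{MB}(a)\setminus\operatorname{supp}k$. For $j\in\operatorname{supp}k\setminus\{a\}$ and a stranger $i\in\mathrm{MB}(a)$ of $j$, we get $\bar y_i=-\bar\eta_j/\bar k_j$.

Any two such $j$ have a common stranger among the witnesses. So this ratio is a single number $t$, and $k\circ(y-tn_a)\in\mathcal S$.

(5) Let $w\in W$. The line $\Sigma_X+s\,Ck\circ w$ lies in $\mathcal Y$, so its direction is in $T$. Part 4 gives $w=Cy$ with $M=k\circ y\in\mathcal S$. In particular, $y\in\mathbb R^{\mathrm{MB}[a]}$ for $a\in\operatorname{supp}k$.

Lift the line to a curve $K(s)\in\mathcal S$ by the local right inverse of $\phi$. By (2), we can rescale latent variables along the curve so that $\dot K(0)=-M$. The observed block of $K(s)^{-1}$ has second derivative zero, so
$$2\pi(M\Sigma M)=\pi(\ddot K(0))\in\pi(\mathcal S).$$
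On the other hand,
$$M\Sigma M=(k^T\Sigma k)\,yy^T+(k^T\Sigma y)\,M+(y^T\Sigma y)\,kk^T.$$
The last two terms lie in $\mathcal S$, and $k^T\Sigma k>0$. Hence $ww^T\in\pi(\mathcal S)$.

By part 2, $w\in C\,\mathbb R^Q$ for some clique $Q$. A real vector space is not a finite union of proper subspaces, so one clique serves for all of $W$. ∎

*Proof of Theorem 4.* There are countably many graphs $G'$. For almost all $\theta$, therefore, $\Sigma_X\in\mathcal Y(G')$ implies $\mathcal Y\subseteq\mathcal Y(G')$. By irreducibility, a competitor $(G',\theta'_0)$ in Definition 3 has $\mathcal Y(G')=\mathcal Y$. Delete its latent variables that have no observed descendant.

For $\theta'$ in a small ball around $\theta'_0$, the local right inverse gives a regular $\theta$, analytic in $\theta'$, with the same observed covariance. We first take $\theta'$ in the dense subset where both of the following hold:

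- all $b'_u$ and $c'_u$ are nonzero;
- each analytic map $c'_u\wedge c_h$ is nonzero at $\theta'$, unless it vanishes on the whole ball.

**Step 1: each $W'_u$ lies in $C\,\mathbb R^{Q_u}$ for a clique $Q_u$.** We use reverse topological induction in $G'$.

We have $c'_u=Cz_u$ for a nonzero local $z_u$. For observed $u$, take $z_u=e_u$. For latent $u$, apply the hypothesis to a child. By Lemma 4(1), $z_u$ is unique, so it lies in $\mathbb R^{Q_w}$ for every child $w$.

Choose $a\in\operatorname{supp}z_u$. All these $Q_w$ lie in $\mathrm{MB}[a]$. If $u$ is observed, then $a=u$ and $\bar e_u=CKe_u$. In either case, (1) gives $b'_u\in C\,\mathbb R^{\mathrm{MB}[a]}$.

Lemma 1 gives $b'_ub_u'^T\in T$. By Lemma 4(2) and 4(3), $b'_u=Ck$ with $k$ supported on a family. Lemmas 1 and 4(5) complete the induction.

**Step 2: the true variables are linear functions of the competing ones.** Let $\Lambda$ be the matrix with columns $z_u$. Then $C\Lambda=C'$, and Step 1 gives $\Lambda\mathcal S'\Lambda^T\subseteq\mathcal S$.

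Put $J=\Sigma\Lambda K'$, so that $KJ=\Lambda K'$. The observed rows of $J$ form $C'K'$, the coordinate projection onto $X$. Let $j_u$ be column $u$ of $J$ with its observed entries set to zero.

Since $e_u\circ K'e_u\in\mathcal S'$, we have $z_u\circ KJe_u\in\mathcal S$. For observed $u$, subtract $e_u\circ Ke_u\in\mathcal S$. In all cases we get $z_u\circ Kj_u\in\mathcal S$.

This matrix lies in $\ker\pi$, so by (2) it equals some $DK+KD$. Multiplying by $C$ on the left and by $\Sigma$ on the right gives $c'_uj_u^T=CD$. By Lemma 4(1), for latent $h$,
$$J_{hu}\ne0\ \Longrightarrow\ z_u\text{ is a nonzero multiple of }e_h.\tag{8}$$

Consequently $\Delta=J\Lambda^T$ is diagonal, with ones on $X$. As $K\Delta=\Lambda K'\Lambda^T$ is symmetric, $\Delta$ is constant on each component of $H$. Every component meets $X$, so $\Delta=\mathrm{Id}$.

The random vector $\tilde V=JV'$ therefore has $\tilde V_X=X$ and
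$$\operatorname{Cov}(\tilde V,V')=J\Sigma'=\Sigma\Lambda,\qquad\operatorname{Cov}(\tilde V)=\Sigma\Lambda J^T=\Sigma.$$

**Step 3: each true latent variable is a single competing variable.** For $h\in L$, choose $u=\iota(h)$ with $J_{hu}\ne0$. By (8), $z_u=\lambda e_h$ with $\lambda\neq0$. So $u$ is latent and $\iota$ is injective.

Some child $w$ of $u$ has $b'_w\wedge c_h\ne0$. Otherwise $b'_u$ and all these $b'_w$ would be multiples of $c_h$. Their local lifts $\Lambda k'_u$ and $\Lambda k'_w$ would be multiples of $e_h$. By (1), so would $\Lambda K'e_u=J_{hu}n_h$, which is false.

Differentiate with respect to $f'_{uw}$. Then $\dot c'_u=\Sigma'_{uu}b'_w$ and $\dot\Sigma_X=b'_w\circ c'_u$. By (2), the true precision matrix moves by
$$\dot K\equiv-\lambda\,(\Lambda k'_w)\circ e_h\pmod{\mathcal D}.$$
Hence $\dot c_h=-C\dot K\Sigma e_h\equiv\lambda\Sigma_{hh}b'_w$ modulo $c_h$.

The map $c'_u\wedge c_h$ vanishes at $\theta'$, and therefore identically. Its derivative is $(\Sigma'_{uu}-\lambda^2\Sigma_{hh})\,b'_w\wedge c_h$, so $\Sigma'_{uu}=\lambda^2\Sigma_{hh}$. With Step 2, this gives $\operatorname{Var}(V'_u-\lambda\tilde V_h)=0$, as Definition 3 requires.

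The conclusion is an equality of correlation matrices, for one of finitely many injections and sign choices. By continuity, it extends from the dense subset to the whole ball, including $\theta'_0$. So $G$ is model-identifiable, and $m'\ge m$.

**Step 4: the graph.** Suppose that $m'=m$. Normalize the latent variables to unit variance. As $\theta'$ ranges over the ball, the full covariances of $G'$ form a set of dimension $|E'|+n$. By Step 3, this set is covered by finitely many relabeled copies of the corresponding set for $G$. Hence $|E'|\le|E|$.

At $\theta'_0$, after relabeling, a distribution faithful to $G$ is Markov to $G'$. So every adjacency of $G$ occurs in $G'$, and the skeletons agree. A set that d-separates two vertices in $G'$ also does so in $G$. The unshielded colliders therefore agree too, and the graphs are Markov equivalent.

**Step 5: the parameters.** If $G'=G$, then $\iota$ is an automorphism of the skeleton that fixes $X$. Suppose that it moves a vertex, and let $h$ be the last such vertex in topological order.

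The children of $h$ are fixed and $\iota(h)$ precedes $h$, so $\iota(h)$ is a parent of all of them. Thus $\iota(h)\in\mathrm{MB}(h)$, and its only possible strangers there are parents of $h$. Those form a clique, which contradicts Condition 1.

So $\iota$ is the identity, and $G$ is parameter-identifiable. The running time was established in Section A.1. ∎

*Proof of Theorem 3.* Necessity is Theorem 1(ii). For sufficiency, the construction at the start of Section A.4 gives four probes for each latent variable. Apply Theorems 5 and 4. ∎

### A.6 Proofs of the Corollaries and Proposition 1

*Proof of Corollary 1.* For $n$ a power of two, the Beneš network is a layered DAG with $n$ inputs, $n$ outputs, $\Theta(n\log n)$ vertices and degrees at most four. Every bijection from inputs to outputs is realized by vertex-disjoint directed paths [15]. Replace each edge by a directed path of 23 edges, so that the girth exceeds 90. Observe only the outputs. Then $m=\Theta(n\log n)$.

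Add four edges from each latent variable to outputs, one at a time. Each time, choose an output at skeleton distance more than 90 that has received at most $8m/n$ new edges. At least half of the outputs meet the second requirement. Degrees remain $O(\log n)$, so only $(\log n)^{O(1)}$ outputs violate the first. A choice thus exists for large $n$. The result has depth one and girth above 90, and Theorem 3 applies.

For $A,A'\subseteq X$ of equal size $j$, route the first $j$ inputs disjointly to $A$, and also disjointly to $A'$. This gives a system of treks without sided intersection. Such a system makes $\det\Sigma_{A,A'}$ generically nonzero [21, Proposition 3.4]. ∎

*Proof of Corollary 2.* By a Chernoff bound, with probability tending to one every latent variable has at least six observed children.

Two distinct cycles of length at most 30 through one vertex yield a subgraph with $j\le59$ vertices and $j+1$ edges. The expected number of such subgraphs is $O(\kappa^{60}/N)\to0$. So with probability tending to one, at most two edges at any vertex fail to be local bridges for $\rho=1$. Theorem 5 then applies. ∎

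*Proof of Proposition 1.* There are finitely many candidates. If $\Sigma_X$ is outside the Euclidean closure of a candidate's model, that candidate loses order $N$ in likelihood.

For every other candidate, $\ell(G')$ lies between the log-likelihood at $\Sigma_X$ and that of the saturated model. These differ by $O_P(1)$. Among such candidates, the score therefore asymptotically minimizes first $\dim G'$ and then $m'$.

For generic $\theta$, each of these candidates has $\mathcal Y\subseteq\mathcal Y(G')$, so the minimal ones have $\mathcal Y(G')=\mathcal Y$. The frontier of a semialgebraic set has smaller dimension than the set [5]. Hence they fit a generic $\Sigma_X$ exactly, and Theorem 4 gives the first claim.

The fitted observed covariance converges to $\Sigma_X$ within $\mathcal Y$. It thus equals $\phi(\hat\theta)$ for regular parameters $\hat\theta\to\theta$. Steps 1–3 in the proof of Theorem 4 apply at $\hat\theta$ and give the second claim. ∎

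## B Extended Related Work

With non-Gaussian or heterogeneous noise, exact conditions for general latent structures are known [1, 8]. For Gaussian latent trees, the three-neighbor condition is classical; see [7]. For mixed graphs whose directed part is a tree, a complete graphical criterion is given in [23].

The closest setting to ours is that of Anandkumar and Valluvan [3]. They learn undirected latent models whose girth is large relative to their depth, assuming correlation decay. Their method is efficient. Our theorems concern uniqueness only, but they need no correlation decay, and Theorem 3 allows competitors of any girth.

Several ingredients come from earlier work:

- The passage from a minimal fit to equality of varieties is used in [17, 4].
- Deriving global uniqueness from tangent spaces is an established method for tensors [6] and frameworks [12].
- Condition 2 is inspired by the theorem that vertex-redundant rigidity implies global rigidity [22].
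- The equations on strangers in Lemma 4 extend the complement-graph arguments for one latent factor; see [16].
- Lemma 3 certifies a generic rank by degeneration, in the spirit of [11].
- The term "local bridge" is from [13].

## C Limitations

Our conditions are proved necessary and sufficient only on locally tree-like graphs, and the constant 30 is not optimized. For other graphs they are sufficient. They do not cover every model covered by [9, 10], such as those with several latent variables sharing all their children.

Definition 3 compares all models of minimal dimension. Uniqueness among models with the fewest edges is a different requirement, and we do not determine its threshold. Finally, we give no efficient search algorithm, finite-sample bound or experiment.
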